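\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\spn}{sp}
\begin{document}
\title{Sharp Bellman Residual Bounds in Dynamic Discrete Choice at Every Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximation-robust inference in dynamic discrete choice bounds the error in value differences by a factor times the Bellman residual. The known factor can remain finite when the discount factor exceeds one. We ask where the bound really breaks down. We find the best factor at every positive discount factor, and show that it is finite unless some policy has the reciprocal of the discount factor as an eigenvalue, once exogenous components are removed. In finite models, apart from finitely many discount factors, this happens exactly when the model has multiple solutions for some utility function. It is NP-hard to tell whether the known factor is optimal or can be replaced by two. We nevertheless find the best factor in a model of engine repair. We also show that Rust's replacement model with monotone costs has a unique solution, and admits robust inference, up to a sharp threshold that lies well above one.
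\end{abstract}

Deaner (2020) shows how to carry out valid inference in a dynamic discrete choice model whose Bellman equation has been solved only approximately. The method rests on one inequality. The error in the difference between the values of two choices is at most the range of the Bellman residual, multiplied by
\[
b=1+\frac{\beta\delta}{1-\beta\bar\delta}.
\]
Here $\beta$ is the discount factor, $\delta$ is the total variation distance between the transition distributions of the two choices, and $\bar\delta$ is the largest distance between any two transition distributions.

The inequality is stated for $\beta<1$, but the pole of $b$ is at $\beta=1/\bar\delta$. Neither value differences nor the range of the residual depend on the level of the value function, and both make sense for every $\beta>0$. This raises a question. At what discount factor does a small residual really cease to imply a small error, and what happens to the model there?

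The answer matters on both sides of one. In Rust's (1987) replacement model, and in the repair model of Deaner's simulations, $\bar\delta=1$. At Rust's value $\beta=0.9999$ the factors are $10{,}000$ and about $2{,}000$, and one would like to know whether such numbers are necessary. Moreover, estimates of $\beta$ need not fall below one. M\"uller and Reich (2018) trace the likelihood of Rust's data using relative values and find its maximum above one. To interpret such an estimate one needs to know that the model makes a unique prediction there, and that the computed solution is close to it.

We answer the question for every model whose transition distributions are totally bounded in total variation. We give a formula for the best factor and an eigenvalue condition that is necessary and sufficient for it to be finite. Neither depends on the distribution of the shocks. We then show that Deaner's factor is, in a precise sense, the best that can be computed efficiently in general. In the two engine models much more can be said. For all $\beta\leq1$, the factor in the repair model is at most $20$. In Rust's model with monotone costs and roughly his transition probabilities it is at most $273$, and the solution remains unique until $\beta$ reaches about $2.86$.

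There is earlier work on each part of the problem. Morton and Wecker (1977) relate the convergence of relative value iteration to the subdominant eigenvalue of the optimal policy, allowing $\beta\geq1$. Bray (2019a, 2019b) develops this approach for economic models, and we borrow from him the idea of discarding the exogenous part of the value function. Blom V\"astberg and Karlstr\"om (2017) also study discrete choice with $\beta\geq1$. Our condition concerns arbitrary approximations rather than the iterates of an algorithm. It involves all policies, and negative and complex eigenvalues play no role in it.

Fujimoto et al.\ (2022) discuss the tightness of residual bounds for value levels when $\beta<1$, and Zurek and Chen (2026) use residual inequalities in the span seminorm for average-reward problems. For a single policy at $\beta=1$, our factor is a relative of the Markov chain condition number of Seneta (1993). Our finite-state test is a coherency condition of the kind in Gourieroux, Laffont and Monfort (1980) and Sznajder and Gowda (1995). Tsitsiklis (2007) proves that it is NP-hard to decide whether every policy has a single recurrent class. Our hardness result is a gap version of that problem, which applies at each fixed discount factor.

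Section 1 sets out the model. Section 2 derives the best factor and studies its computation. Section 3 applies the results to inference. Section 4 treats the two engine models, and Section 5 concludes. Proofs are in the appendix.

\section{Background}

\subsection*{The Model and the Residual Bound}

The state space $\cS$ is a Borel subset of a Euclidean space and the choice set $\cD$ is finite. Choice $d$ at state $s$ yields utility $u(s,d)+\epsilon(d)$, and the next state is drawn from $F_{s,d}$. The shock vectors are iid over time, independent of the states, and integrable. Their distribution is otherwise arbitrary.

Let $\cB$ be the space of bounded measurable functions on $\cS\times\cD$, and assume $u\in\cB$. We regard functions of the state alone as elements of $\cB$. Write
\[
G(a)=E\big[\max_d\{a(d)+\epsilon(d)\}\big],\qquad Fg(s,d)=\int g\,dF_{s,d}.
\]
With $G$ applied state by state, the Bellman operator for the choice-specific value function is
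\[
T[V]=F\,G(u+\beta V).
\]
Let $\Delta V(s,d,d')=V(s,d)-V(s,d')$ and $\spn(f)=\sup f-\inf f$. Choice probabilities depend on $V$ only through $\Delta V$. For $\beta<1$ and $V=T[V]$, Theorem 1 of Deaner (2020) says that every $\tilde V\in\cB$ satisfies
\begin{equation}\label{eq:bound}
|\Delta\tilde V(s,d,d')-\Delta V(s,d,d')|\leq b(s,d,d')\,\spn\big(T[\tilde V]-\tilde V\big).
\end{equation}
The factor is
\[
b(s,d,d')=1+\frac{\beta\,\delta(F_{s,d},F_{s,d'})}{1-\beta\bar\delta},\qquad
\bar\delta=\sup_{s,s',d,d'}\delta(F_{s,d},F_{s',d'}),
\]
where $\delta$ is the total variation distance.

\subsection*{Solutions at an Arbitrary Discount Factor}

When $\beta\geq1$ lifetime utility may diverge, so we define solutions through value differences. We call $V\in\cB$ a `solution' if
\[
\Delta T^n[V]=\Delta V\quad\text{for all }n\geq1.
\]
An agent with any finite horizon and terminal continuation value $V$ then uses the same decision rule at every date.

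When $\beta<1$, all solutions have the same differences as the fixed point of $T$, because $T^n[V]$ converges to it. For any $\beta$, a function with $T[V]-V$ constant is a solution. This last equation is the relative Bellman equation used in applied work. The definition does not require Bellman iteration to converge from other terminal values.

Let $\cE$ be the largest linear space of bounded measurable functions of the state such that $e\in\cE$ implies $Fe\in\cE$. These are the `exogenous' functions, whose expected future values no choice can affect. The space $\cE$ is closed and contains the constants, and often it contains nothing else. Lemma 1 in the appendix shows that $V$ is a solution if and only if $T[V]-V\in\cE$. We therefore work in the Banach space $\cB/\cE$, with norm
\[
\|f\|=\inf_{e\in\cE}\spn(f+e).
\]
Differences are well defined on this space, and $|\Delta f|\leq\|f\|$.

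\section{The Best Factor}

Let $b^*(s,d,d')$ be the smallest number that can replace $b(s,d,d')$ in (\ref{eq:bound}) for every $u\in\cB$, every solution $V$, and every $\tilde V\in\cB$. Set it to infinity if there is none. Like $b$, it can be used at all values of the utility parameters.

In this section we assume that the family $\{F_{s,d}\}$ is totally bounded in total variation. This holds if $\cS$ is finite. It also holds if $\cS$ is compact and $s\mapsto F_{s,d}$ is continuous in total variation, as in Deaner's Theorem 3.

A `policy' is a measurable family of choice probabilities $\pi(d|s)$. It is `interior' if these are bounded away from zero. Put
\[
\pi f(s)=\sum_d\pi(d|s)f(s,d),\qquad Q_\pi f=F(\pi f).
\]
Thus $Q_\pi$ is the transition operator on state-choice pairs. It preserves $\cE$ and satisfies $\spn(Q_\pi f)\leq\bar\delta\spn(f)$, so it acts on $\cB/\cE$ with norm at most $\bar\delta$. We collect the positive eigenvalues of all these operators:
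\[
\Lambda=\{\lambda>0:\ Q_\pi f-\lambda f\in\cE\text{ for some policy }\pi\text{ and some }f\in\cB\setminus\cE\}.
\]
Define the `critical discount factor' by $\beta^*=1/\sup\Lambda$, with $\beta^*=\infty$ if $\Lambda$ is empty. Note that $\beta^*\geq1/\bar\delta\geq1$.

\begin{theorem}
Let $\beta>0$.
\begin{enumerate}
\item[(a)] If $1/\beta\notin\Lambda$, then for every $u\in\cB$ a solution exists and is unique up to an element of $\cE$. Every $I-\beta Q_\pi$ is invertible on $\cB/\cE$, the function $b^*$ is bounded, and
\begin{equation}\label{eq:best}
b^*(s,d,d')=\sup_\pi\ \sup_{\spn(r)\leq1}\big|\Delta\big[(I-\beta Q_\pi)^{-1}r\big](s,d,d')\big|.
\end{equation}
\item[(b)] If $1/\beta\in\Lambda$, then $b^*(s,d,d')=\infty$ for some $(s,d,d')$. In fact one can choose $u$, a solution $V$, and $\tilde V$ so that the error there is arbitrarily large and the residual is arbitrarily small.
\item[(c)] For each $\beta_1<\beta^*$, the function $b^*$ is bounded uniformly over $\beta\leq\beta_1$. If $\beta^*<\infty$, then $1/\beta^*\in\Lambda$, and there is a $c>0$ with $\sup b^*\geq c/(\beta^*-\beta)$ for all $\beta<\beta^*$.
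\end{enumerate}
\end{theorem}

So the true pole is at $\beta^*$. For $\beta<1$, the inner supremum in (\ref{eq:best}) is the total variation distance between the discounted occupation measures of two agents who choose $d$ and $d'$ and then follow the same policy. Bounding that distance period by period gives $b^*\leq b$, and the same calculation works whenever $\beta\bar\delta<1$.

In a finite model the condition reduces to a finite test, and its failure has a direct meaning. Let $\chi_\pi(\beta)$ be the determinant of $I-\beta Q_\pi$ on $\cB/\cE$. If $P_\pi=\pi F$ is the state transition matrix and $\cE$ consists of the constants, then $\chi_\pi$ is the polynomial $\det(I-\beta P_\pi)/(1-\beta)$.

\begin{theorem}
Let $\cS$ be finite, and let $\sigma$ range over deterministic policies.
\begin{enumerate}
\item[(a)] $b^*$ is finite everywhere if and only if the numbers $\chi_\sigma(\beta)$ are all positive or all negative. In that case a deterministic policy attains (\ref{eq:best}).
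\item[(b)] $\beta^*$ is the smallest positive root of any $\chi_\sigma$, or infinity if there is none.
\item[(c)] If the numbers $\chi_\sigma(\beta)$ take both signs, then for some $u$ there are two solutions with different value differences.
\end{enumerate}
Hence, for all but finitely many $\beta$, the inequality (\ref{eq:bound}) holds with a finite factor if and only if value differences are unique for every $u$.
\end{theorem}

The gap between $\beta^*$ and $1/\bar\delta$ can be infinite. Suppose there are three states and the agent must move to one of the two that she does not occupy. Then $b=1/(1-\beta)$. But every deterministic policy has a single cycle, of length two or three, so $\chi_\sigma(\beta)$ is $1+\beta$ or $1+\beta+\beta^2$. Thus $\beta^*=\infty$.

The test in Theorem 2 involves exponentially many policies, whereas $b$ is easy to compute. The next result shows that there is no efficient general compromise between them.

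\begin{theorem}
Fix $\beta_1\geq1$ and $\varepsilon>0$. Among finite models with rational transition probabilities and $\max b=1/(1-\beta)$ for $\beta<1$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] $\beta^*=1$, and $\max b^*=1/(1-\beta)$ for every $\beta<1$.
\item[(ii)] $\beta^*>\beta_1$, and $\max b^*\leq1+\max\{\beta,\beta^2\}+\varepsilon$ for every $\beta\leq\beta_1$.
\end{enumerate}
The number of choices can be taken to depend only on $\beta_1$ and $\varepsilon$.
\end{theorem}

For example, fix $\beta=0.9999$ and take any polynomial-time algorithm that turns a transition rule into a factor valid for all utilities. Unless P${}={}$NP, there are models in which the factor $2$ is valid everywhere and the algorithm reports at least $10{,}000$. Systematic improvements on $b$ must therefore use the structure of the transitions or of the utility. Section 4 gives one result of each kind.

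\section{Set Estimation and Robust Inference}

Suppose $F$ is known, utility depends on parameters $\theta$, and ties have probability zero. Any valid factor bounds the error in each value difference. Following Deaner (2020), shift the approximate differences by this bound in favor of the observed choice to obtain a log-likelihood $\mathcal L^U$, and against it to obtain $\mathcal L^L$. The exact log-likelihood $\mathcal L$ lies between them. Hence the set
\[
\big\{(\theta,\beta):\ 2\big(\sup\mathcal L^L-\mathcal L^U(\theta,\beta)\big)\leq c\big\}
\]
contains the exact likelihood ratio set with critical value $c$, and has at least its coverage. With $c=0$ it contains every exact maximum likelihood estimate.

By Theorem 1 this construction is valid on the parameter range $0<\beta<\beta^*$. On the range $\beta<1$, replacing $b$ by $b^*$ can only shrink the set.

The exact likelihood is also regular on the larger range. Suppose $\cS$ is finite, the shocks are independent type-1 extreme value, and $u$ is analytic in $\theta$. The derivative of $V\mapsto V-T[V]$ is $I-\beta Q_\pi$, where $\pi$ gives the agent's choice probabilities. By the implicit function theorem on $\cB/\cE$, the likelihood is analytic in $(\theta,\beta)$ for $0<\beta<\beta^*$. When $\beta^*>1$, the undiscounted model is thus an interior point of a smooth family.

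\section{Two Models of Bus Engines}

\subsection*{Repair}

Center the state space, so that $\cS=[-\ell,\ell]$ with $\ell>0$. Let $[x]$ denote the point of $\cS$ nearest to $x$. The next state is $[s+\gamma+U]$ after choice $0$ and $[s-\gamma+U]$ after choice $1$. Here $\gamma>0$, and $U$ has a symmetric density $k$ that is nonincreasing on $[0,\infty)$. Deaner's simulations use $\ell=10$, $\gamma=1$, and $U$ uniform on $[-5,5]$.

Define a positive linear operator on $C[0,\ell]$ by
\[
H\psi(x)=\int_0^\infty\psi(\min\{y,\ell\})\big(k(y-x-\gamma)-k(y+x+\gamma)\big)\,dy,
\]
and let $\rho(H)$ be its spectral radius.

\begin{theorem}
In the repair model $\beta^*=1/\rho(H)$, and for every $\beta<\beta^*$,
\[
\max_s b^*(s,0,1)=b^*(0,0,1)=\sum_{n\geq0}\beta^n(H^n1)(0).
\]
At Deaner's parameter values $\beta^*\geq110/109$, and $b^*\leq20$ for all $\beta\leq1$.
\end{theorem}

The search over policies thus reduces to one linear integral equation. The worst policy pushes the state away from the center. The proof is a discrete-time form of reflection coupling (Lindvall and Rogers, 1986), used to propagate a modulus of continuity as in Andrews and Clutterbuck (2013).

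\subsection*{Replacement}

Now let choice $0$ keep the engine and choice $1$ replace it, so that $F_{s,0}=K_s$ and $F_{s,1}=\nu$. Write $Kg(s)=\int g\,dK_s$ and $\nu g=\int g\,d\nu$. In Rust's specification $\cS=\{0,\dots,\bar s\}$ with $\bar s\geq1$, the distribution $K_s$ is that of $\min\{s+\xi,\bar s\}$, and $\nu=K_0$. The increment $\xi$ is a nonnegative integer with $p_0=P(\xi=0)\in(0,1)$.

With unrestricted utility, Deaner's factor is optimal in this model. Suppose a new engine cannot reach $\bar s$ in one period, and let $\pi$ keep the engine only at $\bar s$. Then $f=F1_{\{\bar s\}}$ satisfies $Q_\pi f=f$ and $\Delta f(\bar s,0,1)=\spn(f)=1$. So $\beta^*=1$, and $b^*(\bar s,0,1)=1/(1-\beta)$ for $\beta<1$.

That policy keeps only the worst engine, and monotone costs rule it out. Order $\cS$ coordinatewise and consider the following conditions. We no longer assume total boundedness.
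\begin{enumerate}
\item[(R1)] $\cS$ has a greatest element $\bar s$, which is absorbing under $K$. For every bounded measurable nonincreasing $g$, the function $Kg$ is nonincreasing and $Kg\leq\nu g$.
\item[(R2)] Both $u(s,1)$ and $u(s,0)-u(s,1)$ are nonincreasing in $s$.
\item[(R3)] The function $\tau=\sum_{t\geq0}\beta^tK^t1_{\cS\setminus\{\bar s\}}$ is bounded.
\end{enumerate}
The function $\tau$ is the expected discounted time that an engine takes to wear out if it is never replaced.

\begin{theorem}
Under (R1)--(R3) the relative Bellman equation has a solution $V$, and all solutions have the same value differences. For every $\tilde V\in\cB$,
\[
|\Delta\tilde V-\Delta V|\leq2(1+\beta\nu\tau)\,\spn\big(T[\tilde V]-\tilde V\big).
\]
No factor below $1+\beta\nu\tau$ is valid for all $u$ satisfying (R2).

In Rust's specification, (R1) holds, and (R3) holds if and only if $\beta<1/p_0$. For every $\beta>1/p_0$, some $u$ satisfying (R2) has two solutions with different value differences.
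\end{theorem}

Only the utility is assumed to be monotone. The approximation $\tilde V$ is arbitrary, so the bound applies to any numerical method.

For a numerical illustration, take $90$ states and increments $0,1,2$ with probabilities $0.35$, $0.64$, $0.01$, which are close to Rust's estimates. Here $1+\beta\nu\tau=\tau(0)$. For $\beta\leq1$, Wald's identity gives $\tau(0)\leq90/0.66$, so the factor is at most $273$. The solution is unique for all $\beta<1/0.35\approx2.86$. The factor grows rapidly once $\beta$ exceeds one, and the lower bound shows that this is unavoidable without further restrictions on $u$.

\section{Conclusion}

A Bellman residual controls value differences up to a critical discount factor that depends only on the transition rule and can exceed one. We have characterized this threshold and the best factor, and shown that in finite models the failure of the bound essentially coincides with the failure of uniqueness. Both quantities are hard to compute in general, but structure can make them tractable.

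The factor in Theorem 5 is determined only up to a multiple of two. We also do not know which other shape restrictions extend the range of discount factors in the way that monotone costs do.

\appendix
\section*{Appendix: Proofs}

The function $G$ is convex and nondecreasing, and $G(a+c)=G(a)+c$ for scalars $c$. Also $|G(a)-\max_d a(d)|\leq C$, where $C=E[\max_d|\epsilon(d)|]$. For any bounded function $g$ of the state,
\begin{equation}\label{eq:shift}
T[V+g]=T[V]+\beta Fg.
\end{equation}
In particular $T$ is well defined on $\cB/\cE$.

\begin{lemma}
(a) $V$ is a solution if and only if $T[V]-V\in\cE$. (b) If $Q_\pi f-\lambda f\in\cE$ and $\Delta f=0$, then $f\in\cE$.
\end{lemma}
\begin{proof}
(a) Let $f_n=T^{n+1}[V]-T^n[V]$. Then $V$ is a solution if and only if every $f_n$ is a function of the state. Whenever $f_n$ is such a function, $f_{n+1}=\beta Ff_n$ by (\ref{eq:shift}). So $f_0\in\cE$ implies $f_n\in\cE$ for all $n$. Conversely, if every $f_n$ is a function of the state, then their linear span is invariant under $F$ and hence lies in $\cE$.

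(b) Here $f$ is a function of the state and $Ff=Q_\pi f$. So the span of $f$ and $\cE$ is invariant under $F$.
\end{proof}

The next lemma shows that the errors consistent with a given residual are described by linear equations, whatever the distribution of the shocks.

\begin{lemma}
(a) For any $V,\tilde V\in\cB$ there is a policy $\pi$ with $T[V]-T[\tilde V]=\beta Q_\pi(V-\tilde V)$.

(b) Suppose $\pi$ is interior and $f-\beta Q_\pi f-r\in\cE$. Then there are $u,\tilde V\in\cB$ such that $T[\tilde V]-\tilde V=r$ and $\tilde V+f$ is a solution.
\end{lemma}
\begin{proof}
(a) At each state, $G(u+\beta V)-G(u+\beta\tilde V)$ lies between the minimum and the maximum over choices of $\beta(V-\tilde V)$. Let $\pi$ mix the first minimizer and the first maximizer in the proportions that give equality, and apply $F$.

(b) We first construct $a\in\cB$ with
\[
G(a)=0,\qquad G(a+\beta f)=\beta\pi f.
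\]
At a state where $f(s,\cdot)$ is constant, take $a(s,\cdot)=-G(0)$. At any other state write $\beta f(s,\cdot)=c+hz$, where $h>0$, $\min z=0$ and $\max z=1$. With $\eta=\inf\pi>0$, we have $\pi z\in[\eta,1-\eta]$.

The function $g(t)=G(tz)$ is convex and lies within $C$ of $\max\{t,0\}$. Let $t_0=(2C+1)/\eta$. By convexity,
\[
\frac{g(t_0+h)-g(t_0)}{h}\geq\frac{g(t_0)-g(0)}{t_0}\geq1-\eta,
\]
\[
\frac{g(-t_0)-g(-t_0-h)}{h}\leq\frac{g(0)-g(-t_0)}{t_0}\leq\eta.
\]
So there is a smallest $t\in[-t_0-h,t_0]$ with $g(t+h)-g(t)=h\,\pi z$. It is measurable in $s$, since the left side is measurable in $s$ and is continuous and nondecreasing in $t$. Set $a(s,\cdot)=tz-g(t)$. This is bounded and has both properties.

Now take $\tilde V=-r$ and $u=a+\beta r$. Then $T[\tilde V]=0$, so the residual is $r$. Also
\[
T[\tilde V+f]-(\tilde V+f)=\beta Q_\pi f-f+r\in\cE,
\]
and Lemma 1(a) applies.
\end{proof}

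\begin{lemma}
Suppose $\{F_{s,d}\}$ is totally bounded. Then each $Q_\pi$ is compact on $\cB/\cE$. If $\beta_n\geq0$, $\beta_n\to\beta$, $\|f_n\|=1$ and $\|f_n-\beta_nQ_{\pi_n}f_n\|\to0$, then $\beta>0$ and $1/\beta\in\Lambda$.
\end{lemma}
\begin{proof}
Take a countable dense subfamily of $\{F_{s,d}\}$. Any uniformly bounded sequence $g_n$ has a subsequence whose integrals against each member of this subfamily converge. By total boundedness, $Fg_n$ converges uniformly along it. So $F$, and hence $Q_\pi$, is compact. A mixture $\mu$ of the subfamily with positive weights dominates every $F_{s,d}$.

Choose representatives with $|f_n|\leq1$. Along a subsequence, $\beta_nQ_{\pi_n}f_n$ converges uniformly to some $f$. Then $\|f_n-f\|\to0$. It follows that $\|f\|=1$ and $\|f-\beta Q_{\pi_n}f\|\to0$, which forces $\beta>0$.

Along a further subsequence each $\pi_n(d|\cdot)$ converges weakly in $L^2(\mu)$. After modification on a null set, the limits form a policy $\pi$. The $\pi_n$ are uniformly bounded, so the convergence holds against all functions in $L^1(\mu)$. Thus $Q_{\pi_n}f\to Q_\pi f$ pointwise, and by compactness of $F$ also uniformly. Hence $f-\beta Q_\pi f\in\cE$.
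\end{proof}

\begin{proof}[Proof of Theorem 1]
(a) By Lemma 3 there is a $c>0$ such that
\begin{equation}\label{eq:below}
\|(I-\beta Q_\pi)f\|\geq c\|f\|\quad\text{for all }\pi\text{ and }f.
\end{equation}
By the Fredholm alternative each $I-\beta Q_\pi$ is invertible. The right side of (\ref{eq:best}) is then at most $1/c$.

Fix a policy $\pi_0$. For $t\in[0,1]$ define a map on $\cB/\cE$ by
\[
\Phi_t(V)=V-tT[V]-(1-t)\beta Q_{\pi_0}V.
\]
A mixture of policies is a policy, so Lemma 2(a) and (\ref{eq:below}) give $\|\Phi_t(V)-\Phi_t(V')\|\geq c\|V-V'\|$. The map $\Phi_0$ is a bijection. Suppose $\Phi_t$ is a bijection. The equation $\Phi_{t'}(V)=y$ is equivalent to
\[
V=\Phi_t^{-1}\big(y+\Phi_t(V)-\Phi_{t'}(V)\big),
\]
and the right side is a contraction when $2\beta|t-t'|<c$. After finitely many such steps we find that $\Phi_1$ is a bijection. By Lemma 1(a) this gives existence and uniqueness.

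Let $V$ be a solution and $r=T[\tilde V]-\tilde V$. By Lemma 2(a), $(I-\beta Q_\pi)(V-\tilde V)=r$ in $\cB/\cE$ for some $\pi$. So $b^*$ is at most the right side of (\ref{eq:best}). By Lemma 2(b), every pair $(\pi,r)$ with $\pi$ interior arises in this way. For a general $\pi$ put $\pi_\eta=(1-\eta)\pi+\eta/|\cD|$. As $\eta\downarrow0$ the operators $I-\beta Q_{\pi_\eta}$ converge in norm to $I-\beta Q_\pi$, and their inverses converge too. This proves (\ref{eq:best}).

(b) Take $f\notin\cE$ with $f-\beta Q_\pi f\in\cE$. By Lemma 1(b), $\Delta f\neq0$ at some $(s,d,d')$, and we can scale $f$ to make this difference as large as we wish. Apply Lemma 2(b) with the policy $\pi_\eta$ and $r=\beta(Q_\pi-Q_{\pi_\eta})f$. The error is $|\Delta f|$, while $r\to0$ uniformly as $\eta\downarrow0$.

(c) By Lemma 3, one constant $c$ serves in (\ref{eq:below}) for all $\beta\in[0,\beta_1]$. The same lemma shows that $\sup\Lambda\in\Lambda$ when $\Lambda$ is nonempty. Let $\pi$ and $f$ be a policy and an eigenfunction for $1/\beta^*$. Then $(I-\beta Q_\pi)^{-1}f=\beta^*f/(\beta^*-\beta)$ in $\cB/\cE$. Since $\Delta f\neq0$, the lower bound follows from (\ref{eq:best}).
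\end{proof}

\begin{proof}[Proof of Theorem 2]
If $\pi$ and $\pi'$ differ only at state $s$, then
\[
(Q_{\pi'}-Q_\pi)f=(F1_{\{s\}})\sum_d\big(\pi'(d|s)-\pi(d|s)\big)f(s,d).
\]
This operator has rank at most one, and its range lies in a fixed line. So for any fixed operator $A$ on $\cB/\cE$, the determinant of $A-\beta Q_\pi$ is affine in each $\pi(\cdot|s)$ separately. With $w_\sigma=\prod_s\pi(\sigma(s)|s)$ we obtain
\begin{equation}\label{eq:affine}
\det(A-\beta Q_\pi)=\sum_\sigma w_\sigma\det(A-\beta Q_\sigma).
\end{equation}

If all $\chi_\sigma(\beta)$ have the same strict sign, then (\ref{eq:affine}) with $A=I$ shows that no $\chi_\pi(\beta)$ vanishes. So $1/\beta\notin\Lambda$. If some $\chi_\sigma(\beta)=0$, then $1/\beta\in\Lambda$.

If both signs occur, then by continuity both occur among interior policies. These form a convex set, so $\chi_\pi(\beta)=0$ for an interior $\pi$. Again $1/\beta\in\Lambda$. Lemma 2(b) with $r=0$ then gives two solutions, and their differences are distinct by Lemma 1(b). This proves (c) and, by Theorem 1, the equivalence in (a). Since $\chi_\sigma(0)=1$, part (b) follows. The final statement holds at every $\beta$ that is not a root of any $\chi_\sigma$.

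It remains to show that a deterministic policy attains (\ref{eq:best}). Fix $r$ and $(s,d,d')$. Put
\[
J(\pi)=\Delta\big[(I-\beta Q_\pi)^{-1}r\big](s,d,d'),\qquad Af=f+r\,\Delta f(s,d,d').
\]
The determinant formula for a rank-one update gives $\det(A-\beta Q_\pi)=\chi_\pi(\beta)(1+J(\pi))$. Applying (\ref{eq:affine}) to this $A$ and to $I$ yields
\[
J(\pi)=\frac{\sum_\sigma w_\sigma\chi_\sigma(\beta)J(\sigma)}{\sum_\sigma w_\sigma\chi_\sigma(\beta)}.
\]
This is a convex combination of the numbers $J(\sigma)$.
\end{proof}

\begin{lemma}
Suppose $\{F_{s,d}\}$ is totally bounded, and $|\Delta Q_\pi^ng(s,d,d')|\leq t_n(s)\spn(g)$ for all $\pi$, $g$, $n\geq0$ and $(s,d,d')$. If $\sum_n\beta^nt_n(s)<\infty$ for every $s$, then $\beta<\beta^*$ and
\[
\Delta\big[(I-\beta Q_\pi)^{-1}r\big]=\sum_{n\geq0}\beta^n\Delta Q_\pi^nr.
\]
In particular $b^*(s,d,d')\leq\sum_n\beta^nt_n(s)$.
\end{lemma}
\begin{proof}
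If $f-\beta Q_\pi f-r\in\cE$, then iteration gives
\[
\Delta f=\sum_{n<N}\beta^n\Delta Q_\pi^nr+\beta^N\Delta Q_\pi^Nf.
\]
The last term tends to zero. Taking $r=0$ and using Lemma 1(b), we get $1/\beta\notin\Lambda$. The same holds at every smaller discount factor, so $\beta<\beta^*$ by Theorem 1(c). The rest follows from the display and (\ref{eq:best}).
\end{proof}

\begin{proof}[Proof of Theorem 3]
An instance of Label Cover consists of a bipartite graph without isolated vertices, finite label sets $A$ and $B$, and a map $p_e:A\to B$ for each edge $e=(x,y)$. A labeling $l$ gives each left vertex a label in $A$ and each right vertex a label in $B$. It satisfies $e$ if $p_e(l(x))=l(y)$. We use the following consequence of Arora et al.\ (1998) and Raz (1998). For every $\kappa>0$ there are $A$ and $B$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\kappa^2$.

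Our reduction uses the long code and its Fourier decoding, as in H{\aa}stad (2001). The `left states' are pairs $(x,j)$ with $x$ a left vertex and $j\in\{-1,1\}$. The `right states' are pairs $(y,w)$ with $y$ a right vertex and $w\in\{-1,1\}^B$. A choice consists of a label $a\in A$ and a sign. The transitions are as follows.
\begin{itemize}
\item At $(x,j)$ only the label $a$ matters. Draw a uniform edge $e=(x,y)$ at $x$, draw $w$ uniformly subject to $w(p_e(a))=j$, and move to $(y,w)$.
\item At a right state only the chosen sign $j$ matters. Move to $(x,j)$, where $x$ is the left endpoint of a uniform edge of the whole graph. Call this distribution $\mu_j$.
\end{itemize}
The model has polynomial size. Since $\mu_1$ and $\mu_{-1}$ have disjoint supports, $\max b=1/(1-\beta)$ for $\beta<1$.

Suppose $l$ satisfies every edge. Let $\pi$ choose $l(x)$ at $(x,j)$ and the sign $w(l(y))$ at $(y,w)$. Define $h(x,j)=j$ and $h(y,w)=w(l(y))$. Then $P_\pi h=h$, so $f=Fh$ satisfies $Q_\pi f=f$. At a right state, the difference in $f$ between the two signs is $2=\spn(f)$. Hence $1\in\Lambda$ and $\beta^*=1$. For $\beta<1$, taking $r=f/2$ in (\ref{eq:best}) gives $\max b^*\geq1/(1-\beta)$. Since $b^*\leq b$, case (i) holds.

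Now suppose every labeling satisfies at most a fraction $\kappa^2$ of the edges, and fix any policy $\pi$. For a signed measure $\zeta$ of mass zero write $|\zeta|=\frac12\sup_{|g|\leq1}\int g\,d\zeta$. Put $\zeta_0=\mu_1-\mu_{-1}$, so that $|\zeta_0|=1$. We claim that $|\zeta_0P_\pi|\leq\kappa$.

Take $|g|\leq1$, and let $\hat g_y(i)=E[g(y,w)w(i)]$ for uniform $w$. The mean of $g(y,w)$ given $w(i)=j$ is $E[g(y,w)]+j\hat g_y(i)$. Therefore
\[
\int g\,d(\zeta_0P_\pi)=\sum_{j=\pm1}E_j\big[\hat g_y(p_e(a))\big].
\]
Under $E_j$, the edge $e=(x,y)$ is uniform and $a$ is drawn from $\pi$ at $(x,j)$. By Bessel's inequality $\sum_i\hat g_y(i)^2\leq1$. Label the vertices independently, drawing the label of $x$ from $\pi$ at $(x,j)$ and giving $y$ the label $i$ with probability at least $\hat g_y(i)^2$. The expected fraction of satisfied edges is at least $E_j[\hat g_y(p_e(a))^2]$, so this quantity is at most $\kappa^2$. The claim follows from the Cauchy--Schwarz inequality.

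If $\zeta$ has mass zero and is carried by the right states, then $\zeta P_\pi=c\zeta_0$ for a scalar $c$ of absolute value at most $|\zeta|$. For $n\geq1$,
\[
|\Delta Q_\pi^ng(s,d,d')|\leq\big|(F_{s,d}-F_{s,d'})P_\pi^{n-1}\big|\,\spn(g).
\]
At a right state $F_{s,d}-F_{s,d'}$ is $0$ or $\pm\zeta_0$. So in Lemma 4 we may take
\[
(t_0,t_1,t_2,\dots)=(1,1,\kappa,\kappa,\kappa^2,\kappa^2,\dots).
\]
At a left state $|F_{s,d}-F_{s,d'}|\leq1/2$, because the sets $\{w(i)=j\}$ and $\{w(i')=j\}$ share at least half of their elements. There we may take
\[
(t_0,t_1,t_2,\dots)=(1,\tfrac12,\tfrac12,\tfrac\kappa2,\tfrac\kappa2,\tfrac{\kappa^2}2,\tfrac{\kappa^2}2,\dots).
\]
As $\kappa\to0$, the two sums $\sum_n\beta^nt_n$ tend to $1+\beta$ and $1+(\beta+\beta^2)/2$, uniformly over $\beta\leq\beta_1$. For a small enough $\kappa$, depending only on $\beta_1$ and $\varepsilon$, Lemma 4 gives case (ii).
\end{proof}

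\begin{proof}[Proof of Theorem 4]
Translation of $k$ is continuous in $L^1$. So the transitions are totally bounded, and $H$ is compact by the Arzel\`a--Ascoli theorem.

Let $\mathcal K$ be the cone of nonnegative nondecreasing functions in $C[0,\ell]$. For $\psi\in\mathcal K$ put
\[
\psi^\circ(s)=\operatorname{sign}(s)\psi(|s|),\qquad M_\psi(x)=E\,\psi^\circ([x+U]).
\]
The function $M_\psi$ is odd and nondecreasing, and $H\psi(x)=M_\psi(x+\gamma)$. Thus $H$ preserves $\mathcal K$.

\emph{Upper bound.} Suppose $\psi\in\mathcal K$ and $|g(s)-g(s')|\leq\psi(|s-s'|/2)$ for all $s,s'$. Take pairs $(s,d)$ and $(s',d')$. Write the two states after their drifts as $c+x$ and $c-x$ in some order, where $0\leq x\leq|s-s'|/2+\gamma$. Since $k$ is symmetric and $k(y-x)\geq k(y+x)$ for $y\geq0$,
\begin{align*}
&|Fg(s,d)-Fg(s',d')|\\
&\quad=\Big|\int_0^\infty\big(g([c+y])-g([c-y])\big)\big(k(y-x)-k(y+x)\big)\,dy\Big|\\
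&\quad\leq M_\psi(x)\leq H\psi(|s-s'|/2).
\end{align*}
Averaging over $d$ and $d'$ preserves this bound. By induction, for every policy and every $r\in\cB$,
\[
|Q_\pi^nr(s,d)-Q_\pi^nr(s',d')|\leq(H^n1)(|s-s'|/2)\,\spn(r).
\]
If $\beta\rho(H)<1$, Lemma 4 applies with $t_n=(H^n1)(0)$. It gives $\beta<\beta^*$ and the stated upper bound on $b^*$.

\emph{Attainment.} Let $\pi$ choose $0$ when $s\geq0$ and $1$ when $s<0$. Then $\pi F\psi^\circ=(H\psi)^\circ$ except at $s=0$, which has probability zero under every transition distribution. Let $r(s,d)=\operatorname{sign}(s)/2$ for $s\neq0$, and let $r(0,0)=1/2$ and $r(0,1)=-1/2$. Then $\spn(r)=1$, and $Q_\pi^nr=\frac12F(H^{n-1}1)^\circ$ for $n\geq1$. So $\Delta Q_\pi^nr(0,0,1)=(H^n1)(0)$ for all $n\geq0$. By Lemma 4 and (\ref{eq:best}) the upper bound is attained.

\emph{The threshold.} We have $H1\geq P(|U|<\gamma)>0$, so $\rho(H)>0$. The theorem of Krein and Rutman (1948) concerns a compact operator that preserves a closed pointed cone with dense linear span. If its spectral radius is positive, that radius is an eigenvalue with an eigenvector in the cone. So $H\psi=\rho(H)\psi$ for some nonzero $\psi\in\mathcal K$. With $\pi$ as above, $f=F\psi^\circ$ satisfies $Q_\pi f=\rho(H)f$.

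If $\Delta f=0$, then $M_\psi(s+\gamma)=M_\psi(s-\gamma)$ for all $s\in\cS$. Being odd and nondecreasing, $M_\psi$ would vanish on $[-\ell-\gamma,\ell+\gamma]$. This contradicts $H\psi\neq0$. Hence $\rho(H)\in\Lambda$ and $\beta^*=1/\rho(H)$.

\emph{The numerical bounds.} At Deaner's parameter values,
\[
H\psi(x)=\frac1{10}\int_{|x-4|}^{x+6}\psi(\min\{y,10\})\,dy.
\]
Let $\psi$ interpolate linearly between the values in the following table. Its last row follows by integration.
\[
\begin{array}{c|cccccc}
x&0&2&4&6&8&10\\ \hline
\psi&10&27&42&49&53&55\\
\psi-H\psi&0.9&0.8&1.3&1&0.9&1
\end{array}
\]
At $x=2i+2t$ with $t\in[0,1]$, the function $\psi-H\psi$ equals the linear interpolation of the last row minus $c_it(1-t)$. Here $(c_0,\dots,c_4)=(1.1,1.5,1.7,1.5,0.7)$. On the second interval it equals $0.8-t+1.5t^2$, which exceeds $1/2$. On the others it exceeds $1/2$ because $t(1-t)\leq1/4$.

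So $\psi-H\psi\geq1/2$. Summing gives $\sum_nH^n1\leq2\psi$, and $2\psi(0)=20$. Since $\psi\leq55$, we also have $H\psi\leq(109/110)\psi$, and hence $\rho(H)\leq109/110$.
\end{proof}

\begin{proof}[Proof of Theorem 5]
Write $\Delta f(s)=f(s,0)-f(s,1)$ and $\phi(x)=G(x,0)$. The function $\phi$ is convex, nondecreasing and bounded below, and $\phi(x)-x\to E[\epsilon(0)]$ as $x\to\infty$.

Let $\cB_0$ be the bounded measurable functions of the state that vanish at $\bar s$, with norm $\sup_{s\neq\bar s}|y(s)|/\tau(s)$. Away from $\bar s$ we have $\tau\geq1$ and $\beta K\tau=\tau-1$. Since $\tau$ is bounded, $\beta K$ is a contraction on $\cB_0$. By iteration, for $y\in\cB_0$,
\begin{equation}\label{eq:compare}
|y|\leq c+\beta K|y|\text{ away from }\bar s\quad\Longrightarrow\quad|y|\leq c\tau.
\end{equation}
For $v\in\cB$ and $z\in\mathbb R$ define
\[
\Gamma_{v,z}[y](s)=G\big(v(s,0)+\beta Ky(s),\,v(s,1)+z\big)-G\big(v(\bar s,0),\,v(\bar s,1)+z\big).
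\]
This is a contraction on $\cB_0$. Let $Y_z$ be the fixed point of $\Gamma_{u,z}$. By (\ref{eq:compare}) it is Lipschitz in $z$.

\emph{Step 1: monotonicity.} We claim that $Y_z-Y_{z'}$ is nonincreasing in $s$ whenever $z\leq z'$. It is then also nonnegative, since it vanishes at $\bar s$.

Suppose $y'$ and $y-y'$ are nonincreasing elements of $\cB_0$. Put
\[
A=\Delta u-z'+\beta Ky',\qquad h=z'-z+\beta K(y-y').
\]
Both are nonincreasing, and $h\geq0$. Up to additive constants,
\[
\Gamma_{u,z'}[y']=u(\cdot,1)+\phi(A),\qquad
\Gamma_{u,z}[y]-\Gamma_{u,z'}[y']=\phi(A+h)-\phi(A).
\]
Both functions are nonincreasing, the second because $\phi$ is convex and nondecreasing. Iterating from $y=y'=0$ proves the claim.

\emph{Step 2: existence.} The function $z\mapsto\beta\nu Y_z$ is continuous and nonincreasing, so it has a fixed point $z^*$. Put $Y=Y_{z^*}$ and $V=FY$. Then $G(u+\beta V)-Y$ is constant, and hence so is $T[V]-V$.

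\emph{Step 3: the bound.} Let $r=T[\tilde V]-\tilde V$ and $\varepsilon=\spn(r)$. Let $\tilde Y$ be $G(u+\beta\tilde V)$ minus its value at $\bar s$. Then $\tilde V=F\tilde Y-r$ up to a constant. Put
\[
r'(s,d)=r(s,d)-r(\bar s,d),\qquad z=\beta\nu\tilde Y+\beta\Delta r(\bar s).
\]
Substitution shows that $\tilde Y$ is the fixed point of $\Gamma_{u-\beta r',z}$. We have $|r'|\leq\varepsilon$ and $r'(\bar s,\cdot)=0$. So by (\ref{eq:compare}), the function $y=\tilde Y-Y_z$ satisfies $|y|\leq\beta\varepsilon\tau$.

Let $w=Y_z-Y$. The definitions of $z$ and $z^*$ give
\[
\frac{z-z^*}{\beta}-\nu w=\nu y+\Delta r(\bar s).
\]
If $z\geq z^*$, then Step 1 and (R1) give $\nu w\leq Kw\leq0$. Therefore
\[
0\leq Kw(s)-\nu w\leq\nu y+\Delta r(\bar s).
\]
If $z\leq z^*$ all these inequalities are reversed. In either case $Kw(s)-\nu w=\alpha(\nu y+\Delta r(\bar s))$ for some $\alpha\in[0,1]$ depending on $s$. It follows that
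\begin{align*}
\Delta\tilde V(s)-\Delta V(s)&=K(y+w)(s)-\nu(y+w)-\Delta r(s)\\
&=Ky(s)-(1-\alpha)\nu y+\alpha\Delta r(\bar s)-\Delta r(s).
\end{align*}
By (R1), $\tau$ is nonincreasing and $K\tau\leq\nu\tau$. The first two terms are thus each at most $\beta\varepsilon\nu\tau$ in absolute value, and the last two at most $\varepsilon$. This is the stated bound.

\emph{Step 4: uniqueness.} Let $V'$ be any solution, and let $e=T[V']-V'\in\cE$. The function $Fe$ does not depend on the choice, so it equals the constant $\nu e$. By (\ref{eq:shift}), $V'+e$ has the constant residual $\beta\nu e$. Step 3 gives $\Delta V'=\Delta(V'+e)=\Delta V$.

\emph{Step 5: the lower bound.} Take $u(s,0)=a$ and $u(s,1)=0$. This satisfies (R2), and $V=0$ is a solution. Let $\tilde V(s,0)=\tau(s)$ and $\tilde V(s,1)=1+\beta\nu\tau$. The error at $\bar s$ is $1+\beta\nu\tau$. As $a\to\infty$, the function $T[\tilde V]-a-E[\epsilon(0)]$ converges uniformly to $\beta F\tau$. Now $\beta F\tau-\tilde V$ equals $0$ at $(\bar s,0)$ and $-1$ elsewhere. So the range of the residual tends to one.

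\emph{Step 6: Rust's specification.} Condition (R1) holds because $\min\{s+\xi,\bar s\}$ is nondecreasing in $s$ and $\nu=K_0$. The restriction of $K$ to $\cS\setminus\{\bar s\}$ is triangular with diagonal entries $p_0$. So (R3) is equivalent to $\beta p_0<1$.

Suppose $\beta p_0>1$, and take the utility of Step 5. For a scalar $t$, let $V_t=tF1_{\{0\}}$. Up to a constant,
\[
G(u+\beta V_t)=\big(\phi(a)-\phi(a-\beta p_0t)\big)1_{\{0\}}.
\]
So $V_t$ solves the relative Bellman equation whenever
\[
t=\phi(a)-\phi(a-\beta p_0t).
\]
One root is $t=0$. At $t=1$ the right side tends to $\beta p_0>1$ as $a\to\infty$. For fixed $a$ it stays bounded as $t\to\infty$. So for large $a$ there is a second root $t>1$, and $\Delta V_t(\bar s)=-p_0t\neq0$.
\end{proof}

\end{document}
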